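# Entanglement-enabled retrieval in strongly driven quantum Hopfield neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open quantum Hopfield networks retrieve classical patterns by dissipative spin flips, against a coherent drive of strength $\Omega$. We ask whether this classical task can ever require entanglement. We prove that, for arbitrary couplings at a low temperature $T$, separable states sustain a prescribed overlap with a pattern only up to $\Omega=O(T^{-1})$. The mean-field equations have the same ceiling. We then show that the true critical drive is of order $T^{-2}$. The optimal order is attained by couplings that store extensively many patterns, retrieve them from corrupted classical cues, and hold them for exponentially long times. In these networks a small fraction of the neurons acts as an autonomous Maxwell demon, which turns the drive into a restoring force. Any network retrieving at such a drive must develop an entanglement depth at least of order $T^{-2}$. All statements concern the exact master equation.

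*Introduction—* The Hopfield network [1] is the basic model of an associative memory. In its open quantum version [2], Glauber spin flips compete with a transverse field $\Omega$. Bödeker, Fiorelli and Müller [3] extended Gardner's program to this model, optimizing over all normalized couplings. Under mean-field, homogeneity and dilution assumptions, they found that the capacity at overlap $m$ vanishes beyond a critical drive $\Omega_c$. At high temperature they obtained the value

$$\Omega_\infty=\sqrt{(1-m)/(8m)} .$$

Stationary solutions of their equations satisfy $(1+8\Omega^2/B)M_z\le1$, with a damping coefficient $B\le1+\beta^2$, where $\beta=1/T$. That theory therefore allows no retrieval beyond $\Omega_\infty\sqrt{1+\beta^2}$.

Later work supports a semiclassical picture. Mean-field theory is exact when the rates depend on system-averaged observables [4]. In that setting the asymptotic fluctuations show only weak quantum discord [5]. Simulations of small networks find that the drive degrades retrieval [6]. Quantum fluctuations can stabilize patterns in a Hamiltonian vector-spin model [7], and memories for entangled patterns have been proposed [8], but these are different models.

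Here we ask whether a network can use entanglement to hold a classical pattern at a drive that no separable state survives. We show that it can, and we determine the low-temperature order of $\Omega_c$. The main text gives the model, the mechanism and the results. Proofs are in the Supplemental Material.

*Open quantum Hopfield model—* We use the model of Ref. [3]. There are $N$ spins, with Hamiltonian $H=\Omega\sum_k\sigma_k^x$ and jump operators

$$\Gamma_{k,\pm}=f_\pm(h_k)\,\sigma_k^\pm,\qquad f_\pm(h)=\sqrt{\frac{1\pm\tanh h}{2}},\qquad h_k=\sum_{j\ne k}w_{kj}\sigma_j^z. \tag{1}$$

Here $w=\beta J/\sqrt N$. Couplings are *admissible* if they obey the spherical constraint $\sum_{j\neq k}w_{kj}^2=\beta^2$ for every $k$. As in Ref. [3], they need not be symmetric. We write $\mathcal L$ for the Heisenberg-picture generator and set $\omega=2\Omega$.

The overlaps with a pattern $\xi^\mu\in\{\pm1\}^N$ are $M_a^\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i^a$. Fix $m\in(0,1)$. A pattern is *stored* if, from some initial state, $\langle M_z^\mu\rangle_t\ge m$ on a time interval whose length diverges with $N$. We define $\Omega_c(m,T)$ as the supremum of the drives for which, for some $\alpha>0$ and with probability tending to one, admissible couplings storing $\lfloor\alpha N\rfloor$ independent uniform patterns exist.

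A state has *entanglement depth at most* $d$ if it is a mixture of pure states that each factorize into blocks of at most $d$ spins [9]. Separable states have $d=1$.

*Exact dynamics of the overlap operators—* For a function $F$ of the spin configuration $s$, let $\nabla_iF(s)=F(s^i)-F(s)$, where $s^i$ has spin $i$ flipped. With $\Pi_k^\pm=(1\pm\sigma_k^z)/2$, one has

$$\mathcal L\sigma_i^z=\omega\sigma_i^y-\sigma_i^z+\tanh h_i,\qquad \mathcal L\sigma_i^y=-\omega\sigma_i^z-\tfrac12(1+C_i)\sigma_i^y,\qquad \mathcal L\sigma_i^x=-\tfrac12(1+C_i)\sigma_i^x, \tag{2}$$

$$C_i=\sum_{k\ne i}\sum_\pm\Pi_k^\mp\,[\nabla_if_\pm(h_k)]^2 .$$

The operator $C_i$ was derived to leading order in the couplings in Ref. [3]. It says that a neuron dephases the neurons it reads, most strongly when its own field is near zero. The spherical constraint limits the site average of $C_i$ to $\beta^2$.

*The method: a demon built from neurons—* We first describe the mechanism heuristically. Under dephasing at a constant rate $\gamma\lesssim\beta^2$, the drive depolarizes a spin at rate $\omega^2/\gamma$. The Zeno effect [10] thus protects a pattern only for $\Omega\lesssim\beta$.

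Suppose instead that many neurons read the *same* sum of spins, and that inhibition keeps this sum near zero, as in balanced networks [11]. Their back-action is then a common random rotation of those spins about the $z$ axis. Suppose also that the readers are partly switched off whenever the collective Bloch vector has $y>0$. The vector lingers on that side, where the drive *increases* $z$. The resulting drift is of order $\omega$, and it beats $\omega^2/\gamma$ as long as $\omega\ll\beta^2$.

Transport by state-dependent diffusion is a classical idea [12]. Jacobs [13] used it for quantum control by adaptive measurements, and related schemes use controlled dissipation or noise [14,15]. Those schemes assume an external controller. Here the measured axis is fixed, and the controller must be made of the same strongly driven neurons. We combine such controllers with a small Hebbian core that holds the patterns.

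*Results—* Our first result applies to every network.

**Theorem 1.** *Take any $N$, admissible couplings, pattern and initial state. If $\langle M_z^\mu\rangle_t\ge m$ on a time interval of length $\Delta$, then*

$$(1+8\Omega^2)\,m\le1+2\Omega\Lambda+\frac{2+8\Omega}{\Delta} \tag{3}$$

*with $\Lambda=\beta^2$. If the entanglement depth is at most $d$ throughout the interval, (3) also holds with $\Lambda=\frac\pi2\beta\sqrt d$. For $\Delta\to\infty$, (3) implies $\Omega\le\Omega_\infty+\Lambda/(4m)$.*

The second result attains the larger of these two scales.

**Theorem 2.** *For each $m\in(0,1)$ there are $c,\beta_0>0$ with the following property. Let $\beta\ge\beta_0$ and $0<\Omega\le c\beta^2$. Then there are constants $\alpha,c',t_*>0$ and, for large $N$, a set $\mathsf C$ of at least $c'N$ neurons, such that for $1\le p\le\alpha N$ independent uniform patterns, with probability tending to one, some admissible couplings give*

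$$\langle M_z^\mu\rangle_t\ge m\qquad\text{for all }t_*\le t\le e^{c'N}.$$

*This holds for every $\mu$ and every initial state supported on configurations that agree with $\xi^\mu$ on at least $99.5\%$ of $\mathsf C$.*

The overlap here is taken over all $N$ neurons, and the cue is arbitrary outside $\mathsf C$. Together, the theorems give

$$\frac{c(m)}{T^2}\le\Omega_c(m,T)\le\Omega_\infty+\frac1{4mT^2}\qquad(T\le1/\beta_0). \tag{4}$$

Separable retrieval, in contrast, requires $\Omega\le\Omega_\infty+\pi/(8mT)$. More generally, long-lived retrieval at $\Omega>\Omega_\infty$ requires a depth

$$d\ge\left[\frac{8mT(\Omega-\Omega_\infty)}{\pi}\right]^2. \tag{5}$$

At $\Omega=c/T^2$, the networks of Theorem 2 therefore generate a depth at least of order $T^{-2}$ from a classical cue. The bound (5) is analogous to the depth bounds of quantum metrology [16].

*Conclusions and outlook—* Entanglement raises the tolerable drive at least quadratically, and mean-field theory cannot give the low-temperature exponent of the fully optimized critical drive. Our couplings are asymmetric and highly structured, so the results do not assess the approximations of Ref. [3] for homogeneous diluted networks. The load $\alpha$ is positive but small, and we do not estimate it. It remains open how large the capacity is at $\Omega\sim T^{-2}$, what the optimal constant in (4) is, and whether separable states attain the order $T^{-1}$.

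**References**

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] P. Rotondo, M. Marcuzzi, J. P. Garrahan, I. Lesanovsky and M. Müller, J. Phys. A **51**, 115301 (2018).

[3] L. Bödeker, E. Fiorelli and M. Müller, Phys. Rev. Research **5**, 023074 (2023), arXiv:2210.07894.

[4] E. Fiorelli, M. Müller, I. Lesanovsky and F. Carollo, New J. Phys. **25**, 083010 (2023).

[5] E. Fiorelli, arXiv:2402.00792.

[6] J. J. Torres and D. Manzano, arXiv:2305.02681.

[7] R. D. Barney, S. Bhattacharjee, V. Galitski, K. Agarwal and I. Martin, arXiv:2606.06597.

[8] Q. Hu, K. Agarwal and I. Martin, arXiv:2609.28726.

[9] A. S. Sørensen and K. Mølmer, Phys. Rev. Lett. **86**, 4431 (2001).

[10] B. Misra and E. C. G. Sudarshan, J. Math. Phys. **18**, 756 (1977).

[11] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[12] M. Büttiker, Z. Phys. B **68**, 161 (1987).

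[13] K. Jacobs, arXiv:0904.3745.

[14] G. Schaller, arXiv:1203.4977.

[15] G. Cardona, A. Sarlette and P. Rouchon, arXiv:1906.07403.

[16] P. Hyllus et al., Phys. Rev. A **85**, 022321 (2012); G. Tóth, Phys. Rev. A **85**, 022322 (2012).

[17] C. M. Newman, Neural Networks **1**, 223 (1988); J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorems 4.6.1 and 8.3.23.

[19] M. M. Wilde, *Quantum Information Theory* (Cambridge University Press, 2013), Sec. 9.4.

---

# Supplemental Material

## I. Derivation of the bounds on the drive

If $A$ acts trivially on spin $k$, the two jump operators of that spin contribute

$$-\tfrac12\sum_\pm\Pi_k^\mp\,[f_\pm(h_k),[f_\pm(h_k),A]] \tag{S1}$$

to $\mathcal LA$. This produces $C_i$ in Eq. (2). The remaining terms come from $H$ and from $k=i$, using $f_+^2+f_-^2=1$ and $f_+^2-f_-^2=\tanh$. Note that $C_i$ does not depend on spin $i$.

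*Proof of Theorem 1.* We drop the pattern index. Equation (2) gives

$$\mathcal L(M_z+2\omega M_y)=-(1+2\omega^2)M_z+\frac1N\sum_i\xi_i\tanh h_i-\omega\mathcal W,\qquad \mathcal W=\frac1N\sum_i\xi_iC_i\sigma_i^y .$$

Averaging over the time interval yields (3) whenever $|\langle\mathcal W\rangle|\le\Lambda$ throughout it.

Let $\vartheta_k=\arctan e^{h_k}\in[0,\pi/2]$, so that $f_+(h_k)=\sin\vartheta_k$ and $f_-(h_k)=\cos\vartheta_k$. The function $\arctan e^h$ is increasing with slope at most $1/2$. Hence $|\nabla_if_\pm(h_k)|\le|\nabla_i\vartheta_k|\le|w_{ki}|$, and

$$C_i\le\sum_k|w_{ki}|\,|\nabla_i\vartheta_k|\le\sum_kw_{ki}^2 . \tag{S2}$$

This proves $\|\mathcal W\|\le\beta^2$.

For the depth bound, convexity reduces us to a pure state that factorizes over blocks $I$ of size at most $d$. Its distribution in the $z$ basis is a product, $P=\prod_IP_I$. By (S2),

$$N|\langle\mathcal W\rangle|\le\sum_{k,i}|w_{ki}|\sum_s|\nabla_i\vartheta_k(s)|\sqrt{P(s)P(s^i)} .$$

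Let $\vartheta_{k,I}(s_I)$ be the conditional mean of $\vartheta_k$ given block $I$, minus the overall mean. For $i\in I$, the sign of $\nabla_i\vartheta_k(s)$ is that of $-w_{ki}s_i$, whatever the other spins are. We may therefore average over the other blocks inside the absolute value. The sum over $s$ becomes

$$\sum_{s_I}|\vartheta_{k,I}(s_I^i)-\vartheta_{k,I}(s_I)|\sqrt{P_I(s_I)P_I(s_I^i)}\le2\sqrt{\operatorname{Var}\vartheta_{k,I}},$$

by the triangle and Cauchy–Schwarz inequalities.

The $\vartheta_{k,I}$ are projections of $\vartheta_k$ onto mutually orthogonal subspaces of mean-zero functions in $L^2(P)$. Thus $\sum_I\operatorname{Var}\vartheta_{k,I}\le\operatorname{Var}\vartheta_k\le(\pi/4)^2$. Cauchy–Schwarz in $i$ now bounds the contribution of each $k$ by $2\beta\sqrt d\,\pi/4$, as required.

For $\Delta\to\infty$, (3) reads $8m(\Omega^2-\Omega_\infty^2)\le2\Omega\Lambda$. If $\Omega>\Omega_\infty$, the left side is at least $8m\Omega(\Omega-\Omega_\infty)$, which gives the last claim. ∎

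## II. Construction of the couplings

Set $\delta=(1-m)/31$. A small constant $\kappa\le\delta$, depending only on $\delta$, is fixed in Sec. III D. Define

$$\bar\gamma=\begin{cases}\omega/\kappa,&\omega\ge\kappa^{-2},\\ \kappa^{-5},&\omega<\kappa^{-2},\end{cases}\qquad b=\frac{2\bar\gamma}{\beta^2}.$$

With $c=\kappa\delta/4$ and $\beta_0^2=2/(\delta\kappa^5)$, the hypotheses of Theorem 2 give $b\le\delta$. The remaining constants may depend on $m,\beta,\Omega$, but not on $N$. They are chosen in the order $\Theta,K,n,t_1,\eta,L,\alpha$.

We specify each field up to normalization. Any self-coupling is deleted, and the row is then multiplied by the positive factor that makes it admissible.

*Listeners—* A listener of neuron $j$ has field $\beta\sigma_j^z$ and is read by no neuron. By (S1), it acts on observables of the other spins as

$$A\mapsto-\tfrac18(1-\operatorname{sech}\beta)\,[\sigma_j^z,[\sigma_j^z,A]].$$

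We always trace listeners out. Each one adds exactly $(1-\operatorname{sech}\beta)/2$ to the dephasing rate of $j$.

*Hebbian neurons—* These read only the core $\mathsf C$. A Hebbian neuron $k$ has a label $\ell(k)\in\{1,\dots,N\}$, a sign $\chi_k$, and targets $\tau_k^\mu=\chi_k\xi^\mu_{\ell(k)}$. Its field is

$$h_k\propto\sum_{j\in\mathsf C}\sum_{\mu=1}^p\tau_k^\mu\xi_j^\mu\sigma_j^z .$$

*The core—* The core has $N_c=\lfloor\delta N/(L+1)\rfloor$ Hebbian neurons, with $\ell(k)=k$ and $\chi_k=1$. We fit as many of the cells described next as possible into $(1-\delta)N$ other neurons. All remaining neurons are listeners of the core, with at least $L$ for each core neuron.

*Cells—* A cell consists of the following populations. Sizes are rounded by $O(1)$, and $k_0$ is one fixed display neuron of the cell.

| Population | Size | Field |
|---|---|---|
| display $\mathsf D$ | $(1-\delta-b)n$ | Hebbian, $\ell(k)=k$, $\chi_k=1$ |
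| gyroscope $\mathsf G$ | $\delta n$ | Hebbian, $\ell(k)=k_0$, $\chi_k=\pm1$ in equal numbers |
| reference $\mathsf R$ | $\delta n$ | Hebbian, $\ell(k)=k_0$, $\chi_k=1$ |
| balancers $\mathsf B$ | $bn$ | $-v$ |
| valves $\mathsf V$ | $2bn$ | $v+u$ |
| sensors $\mathsf S_1$ | $\delta n/(2L'+2)$ | $v+\Theta u$ |
| sensors $\mathsf S_2$ | same as $\mathsf S_1$ | $v+\Theta(u-\Theta\varrho)$ |

The cell also contains $L'$ listeners for each sensor, where $L'$ is the least number giving a dephasing rate of at least $K^2$. The set $\mathsf Q=\mathsf D\cup\mathsf G\cup\mathsf B$ has exactly $n$ elements, and $\mathsf S=\mathsf S_1\cup\mathsf S_2$.

Bold letters denote population averages of $\boldsymbol\sigma_k$, except that $\mathbf G$ is the average of $\chi_k\boldsymbol\sigma_k$ and $\mathbf D$ is the average of $\tau_k^\mu\boldsymbol\sigma_k$. The signals in the table are

$$v=\beta\sqrt n\,Q_z,\qquad\varrho=(1+2\omega^2)R_z,\qquad u=K\Big[\frac{G_z-\varrho}{2\omega}-S_z\Big].$$

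All fields are linear in the $\sigma_j^z$, as (1) requires. For $k\in\mathsf B\cup\mathsf V\cup\mathsf S$, the normalizing factor is $1+O(n^{-1/2})$. Hence, for $j\ne k$ in the same cell,

$$w_{kj}=\iota_k\,\beta n^{-1/2}\,\mathbf 1_{j\in\mathsf Q}+O(1/n), \tag{S3}$$

where $\iota_k=-1$ on $\mathsf B$ and $\iota_k=1$ otherwise. For large $n$ and $N$, displays make up at least a fraction $1-6\delta$ of a cell and $1-7\delta$ of the network.

## III. Stationary state of a cell

Fix a pattern and drop its index. The *ideal cell* is obtained by replacing the two jump operators of each Hebbian neuron by the single operator $\sigma_k^{\tau_k}$. It is autonomous, with generator $\mathcal L_0$. We call the cell *balanced* if $|\sum_{k\in\mathsf D}\tau_k|\le n^{3/4}$.

**Proposition S1.** *There are $\Theta$ and $K$ such that, for each sufficiently large $n$ and some $t_1=t_1(n)$, every balanced ideal cell has $\langle D_z\rangle_{t_1}\ge1-14\delta$ from every initial state.*

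Conjugation by $\prod_k\sigma_k^x$ reverses all targets and preserves the rest of the generator. We may thus assume $\xi_{k_0}=1$.

### A. Relaxation

Choose a configuration $s^*$ that agrees with all targets. Each spin $k$ has a jump operator equal to $\sigma_k^{s_k^*}$ times an invertible diagonal operator.

Given $\psi\ne0$, pick a configuration $s$ in its support at maximal distance from $s^*$. Applying these jumps at the sites where $s$ and $s^*$ differ maps $\psi$ to a nonzero multiple of $|s^*\rangle$. Now expand the evolution in quantum jumps and let the jump times tend to zero. It follows that the support of every state at time one contains the same vector $e^{-iH_{\rm eff}}|s^*\rangle$, where $H_{\rm eff}$ generates the no-jump evolution.

Thus no two states are orthogonal at time one. By compactness, the time-one map is a strict contraction of trace distance, so the cell relaxes to a unique stationary state. For each $n$ there are finitely many ideal cells. It therefore suffices to prove

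$$\liminf_{n\to\infty}\langle D_z\rangle\ge1-12\delta \tag{S4}$$

along every sequence of stationary states of balanced ideal cells.

### B. The limit of large cells

Write $A\simeq A'$ if $\|A-A'\|\to0$ as $n\to\infty$. Consider the components of the population averages, together with $\hat v=\tanh v$. These operators are bounded, and their commutators are $O(n^{-1/2})$. Modulo null sequences they generate a commutative $C^*$-algebra.

Along a subsequence, their joint moments therefore converge to those of a classical probability law $\mathbb P$, with mean $\mathbb E$. Under this law each average lies in the unit ball, since its component along any direction has operator norm at most one. Also $\hat vQ_z\ge0$.

On each of $\mathsf P=\mathsf B,\mathsf V,\mathsf S_1,\mathsf S_2$ we have $\tanh h_k\simeq F_{\mathsf P}$, uniformly in $k$, for a continuous function $F_{\mathsf P}$ of these variables. For example,

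$$F_{\mathsf B}=-\hat v,\qquad F_{\mathsf V}=\frac{\hat v+\tanh u}{1+\hat v\tanh u}.$$

The normalizing factors drop out because $h\operatorname{sech}^2h$ is bounded. Put also $F_{\mathsf D}=F_{\mathsf G}=F_{\mathsf R}=1$ and $F_{\mathsf Q}=-b\hat v$. The last expression uses that the cell is balanced.

Define a first-order differential operator $\mathcal A_1$ by its action on each average $\mathbf P$:

$$\mathcal A_1P_x=-\nu_{\mathsf P}P_x,\qquad\mathcal A_1P_y=-\omega P_z-\nu_{\mathsf P}P_y,\qquad\mathcal A_1P_z=\omega P_y-P_z+F_{\mathsf P}.$$

Here $\nu_{\mathsf P}=1/2$, except for the sensors, whose listeners give a common value $\nu_{\mathsf S}\ge K^2$. Let $\partial$ generate the simultaneous $z$ rotation of $\mathbf Q,\mathbf D,\mathbf G,\mathbf B$, so that $\partial P_x=P_y$ and $\partial P_y=-P_x$ for these four. Finally, set

$$\mathcal A=\mathcal A_1+\gamma\,\partial^2,\qquad\gamma=\frac{\beta^2}4\sum_{\mathsf P=\mathsf B,\mathsf V,\mathsf S_1,\mathsf S_2}\Big(\lim_n\frac{|\mathsf P|}n\Big)(1-F_{\mathsf P}^2)(1+P_zF_{\mathsf P}). \tag{S5}$$

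**Lemma S2.** *For every smooth function $\varphi$ of the averages, $\mathbb E\,\mathcal A\varphi=0$.*

*Proof.* We show that $\mathcal L_0\varphi\simeq\mathcal A\varphi$ for every ordered product $\varphi$ of components. Stationarity and polynomial approximation in $C^2$ then give the claim. We use the identity

$$\sum_\pm\Pi_k^\mp f_\pm'(h_k)^2=\tfrac18(1-\tanh^2h_k)(1+\sigma_k^z\tanh h_k). \tag{S6}$$

Leaving listeners aside, (S3) and (S6) give $C_j\simeq2\gamma$ for $j\in\mathsf Q$ and $C_j\simeq0$ otherwise, uniformly in $j$. Equation (2) then settles products of degree one.

For higher degree, use the product rule

$$\mathcal L_0(\varphi_1\varphi_2)=(\mathcal L_0\varphi_1)\varphi_2+\varphi_1\mathcal L_0\varphi_2+\sum_\Gamma[\Gamma^\dagger,\varphi_1][\varphi_2,\Gamma]. \tag{S7}$$

For diagonal $F$ we have $[\sigma_j^{x,y},F]=(\nabla_jF)\sigma_j^{x,y}$. Taylor's formula, (S3) and the Leibniz rule therefore give, for $k\in\mathsf B\cup\mathsf V\cup\mathsf S$,

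$$[\varphi,\Gamma_{k,\pm}]=\iota_kf_\pm'(h_k)\,\sigma_k^\pm\,[\varphi,v]+O(1/n),\qquad[\varphi,v]=-2i\beta n^{-1/2}\,\partial\varphi .$$

The other $O(n)$ jump operators act on single sites, and their commutators with $\varphi$ are $O(1/n)$. By (S6), the sum in (S7) is thus $\simeq2\gamma\,\partial\varphi_1\,\partial\varphi_2$. This is the product rule of $\mathcal A$, and induction on the degree completes the proof. ∎

### C. Balance and sensing

Let $\mathbf R_*=(0,-2\omega,1)/(1+2\omega^2)$. Each of the functions

$$|\mathbf Q|^2,\qquad|\mathbf D-\mathbf G|^2,\qquad|\mathbf R-\mathbf R_*|^2$$

satisfies $\mathcal A\varphi\le-\varphi$. For the first this uses $\hat vQ_z\ge0$. By Lemma S2, almost surely

$$\mathbf Q=0,\qquad\mathbf D=\mathbf G,\qquad\varrho=1,\qquad\mathcal A\varrho=0 .$$

We also need balance on the finer scale of $v$. The operator $A=(\beta\sqrt n)^{-1}\ln\cosh v$ satisfies $\nabla_jA=\hat v\,\nabla_jQ_z+O(n^{-3/2})$. On any diagonal operator,

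$$\mathcal L_0A=\sum_j(\nabla_jA)(r_j+i\Omega\sigma_j^x),$$

where $r_j\in[0,1]$ is the classical flip rate of spin $j$. Hence $\mathcal L_0A\simeq\hat v\,\mathcal L_0Q_z$. Stationarity and $\mathbf Q=0$ give $b\,\mathbb E\hat v^2=0$, so $\hat v=0$ almost surely.

Write $\mathbf G=(x,y,z)$ and $g=\gamma/\bar\gamma$. Equation (S5) becomes

$$g=\tfrac12+\operatorname{sech}^2u\,(1+V_z\tanh u)+g_{\mathsf S},\qquad0\le g_{\mathsf S}\le O(1/L'). \tag{S8}$$

The middle term lies in $[0,32/27]$. Thus $1/2\le g\le2$ for large $K$. We next show that $g$ is close to $1/2$ for $y>0$ and close to $3/2$ for $y<0$.

**Lemma S3.** *Let $\mathcal E=|(g-1)y+|y|/2|$. For every $\varepsilon>0$ there are $\Theta$ and $K$ such that every limit law has $1/2\le g\le2$ and $\mathbb E\,\mathcal E\le\varepsilon$.*

*Proof.* Since $\hat v=0$ and $\varrho=1$, the mean response of the sensors is

$$\Phi(u)=\tfrac12\big[\tanh(\Theta u)+\tanh(\Theta(u-\Theta))\big].$$

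This is an increasing diffeomorphism of $\mathbb R$ onto $(-1,1)$. Put $U=U(y)=\Phi^{-1}(y/2)$, which is smooth for $|y|<2$. Almost surely,

$$\mathcal Au=-u+K[\Phi(U)-\Phi(u)-\omega S_y].$$

Lemma S2 applied to $S_y^2$ gives $\mathbb ES_y^2\le\omega/K^2$. Applied to $(u-U)^2/2$, it gives

$$K\,\mathbb E\big[(u-U)(\Phi(u)-\Phi(U))\big]=\mathbb E\big[-(u-U)^2-(u-U)(U+K\omega S_y+\mathcal AU)+\gamma(\partial U)^2\big].$$

The right side is at most

$$\tfrac14\mathbb E(U+K\omega S_y+\mathcal AU)^2+\mathbb E\,\gamma(\partial U)^2,$$

which is bounded uniformly in $K$ at fixed $\Theta$. Since $U$ stays in a compact set and $\Phi$ is strictly increasing, $u-U(y)\to0$ in probability as $K\to\infty$, uniformly over limit laws.

As $\Theta\to\infty$, $\Phi(u)$ tends to $-1$ for $u<0$ and to $0$ for $u>0$. For any $y_0>0$, monotonicity then gives $U\to0$ uniformly on $[-1,-y_0]$ and $U\to+\infty$ uniformly on $[y_0,1]$. At these limiting values of $u$, the first two terms of (S8) sum to $3/2$ and $1/2$ respectively. On $|y|\le y_0$ we have $\mathcal E\le2y_0$. Choose $y_0$ small, then $\Theta$ large, then $K$ large. ∎

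### D. Alignment of the gyroscope

As $\mathbf D=\mathbf G$, Eq. (S4) will follow from $\mathbb Ez\ge1-12\delta$. On functions of $\mathbf G$,

$$\mathcal A=\omega(y\partial_z-z\partial_y)+\bar\gamma g\,\partial^2+\partial_z+\mathcal D,\qquad\mathcal D=-z\partial_z-\tfrac12(x\partial_x+y\partial_y).$$

*Weak drive, $\omega<\kappa^{-2}$—* Apply Lemma S2 to $z+\omega y/\bar\gamma$ and use $(1-g)y\ge-\mathcal E$. This gives

$$\mathbb E(1-z)\le\frac{\omega^2+\omega/2}{\bar\gamma}+\omega\varepsilon\le2\kappa+\omega\varepsilon,$$

which suffices for small $\varepsilon$.

*Strong drive, $\omega\ge\kappa^{-2}$—* Define

$$r=\sqrt{x^2+y^2+z^2+\omega^{-2}},\qquad(X,Y,Z,W)=\frac{(x,y,z,\omega^{-1})}r,\qquad\zeta=Z+\kappa\Big(Y+\frac{Y^2}{20}\Big).$$

The first two terms of $\mathcal A$ preserve $r$. Their contribution to $\omega^{-1}\mathcal A\zeta$ is

$$(1-g)Y-\kappa Z+\frac g{10}(X^2-Y^2)-\frac\kappa{10}YZ\ \ge\ \frac{X^2+Y^2}{20}-\kappa Z-\omega\mathcal E .$$

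Here we used $1/2\le g\le2$ and $(1-g)Y\ge|Y|/2-\omega\mathcal E$, which holds because $r\ge1/\omega$. The third term contributes

$$W\big[1-Z^2-\kappa(1+Y/10)YZ\big]\ge W\big[W^2+Y^2-2\kappa|Y|\big]\ge W^3-\kappa^2 .$$

Since $|\mathcal DZ|,|\mathcal DY|\le1$, the last term contributes at least $-2/\omega\ge-2\kappa^2$. In addition,

$$\frac\gamma\omega(\partial\zeta)^2=g\kappa(1+Y/10)^2X^2\le3\kappa X^2 .$$

With $\lambda=1/(120\kappa)$, these estimates combine to give

$$\mathcal Ae^{-\lambda\zeta}\le-\lambda\omega\,e^{-\lambda\zeta}\,(\Upsilon-\omega\mathcal E),\qquad\Upsilon=\frac{X^2+Y^2}{40}+W^3-\kappa Z-3\kappa^2 . \tag{S9}$$

Everywhere $\Upsilon\ge-2\kappa$. If $\kappa$ is small in terms of $\delta$, then moreover $\Upsilon\ge\kappa/4$ on $\{Z\le1-\delta\}$. Indeed, for $Z\le-1/2$ the term $-\kappa Z$ suffices, and for $-1/2\le Z\le1-\delta$ we have $X^2+Y^2+W^2\ge\delta$.

Take the mean of (S9) and use $\lambda|\zeta-Z|\le1/60$. We obtain

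$$\frac\kappa4e^{-1/60}e^{-\lambda(1-2\delta)}\,\mathbb P(Z\le1-2\delta)\le2\kappa\,e^{1/60}e^{-\lambda(1-\delta)}+\omega e^{2\lambda}\varepsilon .$$

Fix $\kappa=\kappa(\delta)$ so small that also $9e^{-\lambda\delta}\le\delta/2$. For small $\varepsilon$ we then get $\mathbb P(Z\le1-2\delta)\le\delta$, and hence $\mathbb E(1-Z)\le4\delta$.

Finally, $\mathcal Ar=Z+\mathcal Dr\ge Z-r$, so $\mathbb Er\ge\mathbb EZ\ge1-4\delta$. Since $r\le2$, we have $z=rZ\ge r-2(1-Z)$. Therefore $\mathbb Ez\ge1-12\delta$, which proves Proposition S1. ∎

## IV. Retrieval of extensively many patterns

Fix $n$ so large that Proposition S1 applies and $2e^{-\sqrt n/2}\le\delta/2$. Put $\eta=\min\{10^{-4},\delta/(24nt_1)\}$.

### A. Hebbian fields

For a pattern $\mu$ and a core configuration $s$, let $\epsilon(s)$ be the fraction of wrong core spins. For a Hebbian neuron $k$, let

$$q_k(s)=\tfrac12\big(1-\tau_k^\mu\tanh h_k(s)\big)$$

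be its rate of flipping away from its target. The next estimate is of a classical type [17].

**Lemma S4.** *For each $L$ there is $\alpha>0$ such that, for $p\le\alpha N$, the following holds with probability tending to one. For every $\mu$ and every $s$ with $\epsilon(s)\le1/100$, the average of $q_k(s)$ over the core is at most $\epsilon(s)/8+\eta$. So is its average over all Hebbian neurons in cells.*

*Proof.* Let $\Xi$ be the $N_c\times p$ matrix of core pattern bits, and put $a=p/N_c$. We use two standard facts [18], with an absolute constant $C$.

(i) $\|\Xi\|\le\sqrt{N_c}+C(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$.

(ii) For $N'$ independent, identically distributed vectors in $\mathbb R^p$, the largest difference between the empirical and true probability of a half-space has mean at most $C\sqrt{(p+1)/N'}$.

By the bounded-differences inequality, the quantity in (ii) concentrates around its mean. We apply (ii) to the vectors $\boldsymbol\xi_j=(\xi_j^1,\dots,\xi_j^p)$ on three sets of labels: the core, the displays, and the sites $k_0$. Each set has size proportional to $N$. For small $\alpha$, with probability tending to one, all three deviations are at most $\eta/8$ and $\|\Xi\|^2\le(1+\eta)N_c$. With probability tending to one no Hebbian row vanishes, since, given its targets, its entries vanish independently with probability at most $1/2$.

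Let $\mathbf o=\Xi^Ts/N_c$ be the vector of core overlaps. Then $o^\mu=1-2\epsilon\ge0.98$ and $|\mathbf o|^2\le1+\eta$. Thus

$$\sum_{\mu'\ne\mu}(o^{\mu'})^2\le4\epsilon+\eta=:V\le0.05 .$$

By Hoeffding's inequality, a uniform sign vector satisfies $|\sum_{\mu'\ne\mu}\xi^{\mu'}o^{\mu'}|\ge0.9$ with probability at most $2e^{-0.405/V}\le V/32$. This event is a union of two half-spaces. In each label set it therefore occurs for a fraction at most $V/32+\eta/4$ of the labels.

The unnormalized row $\Xi\boldsymbol\tau_k/N_c$ has squared norm at most $2a$. Deleting a self-coupling changes the unnormalized field by at most $a$. For all remaining labels, then,

$$\tau_k^\mu h_k\ge(0.08-a)\,\beta/\sqrt{2a},$$

and so $q_k\le\eta/2$ when $\alpha$ is small. Within each label set all labels are used equally often. Adding the contributions proves the lemma. ∎

### B. Stability of the core

**Lemma S5.** *Let $t_0=4\ln(1/\eta)$. There are $L$ and $c_1>0$ such that the following holds for large $N$ on the event of Lemma S4. From any state supported on $\{\epsilon\le1/200\}$, the probability of $\{\epsilon>11\eta\}$ is at most $e^{-c_1N}$ at every time $t_0\le t\le e^{c_1N}$.*

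*Proof.* We construct a supersolution for the classical dynamics and then extend it to coherences.

*Classical step.* Let $\mathcal K=\sum_{j\in\mathsf C}r_j\nabla_j$ be the Glauber generator of the core, with rates $r_j=(1-s_j\tanh h_j)/2$. For $0\le t\le2t_0$, set

$$\lambda_t=\eta^2e^{t/4}\le1,\qquad\epsilon_t=\frac{e^{-t/4}}{150}+10\eta\le\frac1{100},\qquad\phi_t(s)=\min\big\{1,\,e^{N_c\lambda_t(\epsilon(s)-\epsilon_t)}\big\}.$$

Where $\epsilon>\epsilon_t$, the function $\phi_t$ is at its maximum, so $(\partial_t+\mathcal K)\phi_t\le0$. Where $\epsilon<\epsilon_t$, let $\bar q$ be the core average of $q_k$. Then

$$\frac{(\partial_t+\mathcal K)\phi_t}{N_c\phi_t}\le\frac{\lambda_t\epsilon}4-\frac52\lambda_t\eta+(e^{\lambda_t}-1)\bar q-(1-e^{-\lambda_t})\epsilon\le0 .$$

The last step uses Lemma S4, together with $e^\lambda-1\le2\lambda$ and $1-e^{-\lambda}\ge\lambda/2$ on $[0,1]$. Note also that one flip changes $\sqrt{\phi_t}$ by a factor of at most 2.

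*Quantum step.* Decompose the state as $\rho=\sum_{s,s'}|s\rangle\langle s'|\otimes\rho_{ss'}$, where $s,s'$ are core configurations. Let $|s-s'|$ be their Hamming distance, and put $\nu=L(1-\operatorname{sech}\beta)/2$. The core and its listeners contribute

$$-\Big[\nu_{ss'}+\tfrac12\sum_j\big(r_j(s)+r_j(s')\big)\Big]\rho_{ss'}+\sum_{j:\,s_j=s_j'}\sqrt{r_j(s^j)\,r_j(s'^j)}\;\rho_{s^js'^j}-i\Omega\sum_j(\rho_{s^js'}-\rho_{ss'^j})$$

to $\dot\rho_{ss'}$, with $\nu_{ss'}\ge\nu|s-s'|$.

The rest of the generator is a Lindbladian whose Hamiltonian and jump operators commute with every core operator $\sigma_j^z$. Its semigroup preserves each block $(s,s')$. Being completely positive and trace preserving, it does not increase $\|\rho_{ss'}\|_1$. The back-action of the cells can therefore be dropped from an upper bound on

$$\Psi(t)=\sum_{s,s'}\theta^{|s-s'|}\sqrt{\phi_t(s)\phi_t(s')}\;\|\rho_{ss'}(t)\|_1,\qquad\theta=\frac{4\Omega}\nu .$$

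Differentiate $\Psi$, relabel the gain terms, and apply the arithmetic–geometric mean inequality to the simultaneous flips. For almost every $t$, this bounds $\dot\Psi$ by the same sum with the $(s,s')$ term multiplied by

$$\frac{(\partial_t+\mathcal K)\phi_t(s)}{2\phi_t(s)}+\frac{(\partial_t+\mathcal K)\phi_t(s')}{2\phi_t(s')}+4\Omega\Big(N_c\theta+\frac{|s-s'|}\theta\Big)-\nu|s-s'|\ \le\ 4\Omega\theta N_c .$$

Positivity of $\rho$ gives $\|\rho_{ss'}\|_1\le(\operatorname{Tr}\rho_{ss}+\operatorname{Tr}\rho_{s's'})/2$. For the allowed initial states, this implies $\Psi(0)\le(1+\theta)^{N_c}e^{-N_c\eta^2/600}$.

Choose $L$ so large that $\theta(1+8\Omega t_0)\le\eta^2/1200$. Then, on $[0,2t_0]$,

$$\Psi(t)\le e^{-N_c\eta^2/1200}=:\varepsilon_N .$$

For $t\in[t_0,2t_0]$ we have $\epsilon_t\le11\eta$. The diagonal terms of $\Psi$ thus bound the probability of $\{\epsilon>11\eta\}$ by $\varepsilon_N$.

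*Iteration.* At time $t_0$, project onto $\{\epsilon\le1/200\}$ and normalize. The projection has probability at least $1-\varepsilon_N$, so by the gentle measurement lemma [19] the state changes by at most $2\sqrt{\varepsilon_N}$ in trace norm. Restart the argument, and repeat at each multiple of $t_0$. The errors add, because the evolution contracts the trace norm. At any time $t\ge t_0$, the probability in question is therefore at most $\varepsilon_N+2(t/t_0)\sqrt{\varepsilon_N}$. This proves the lemma. ∎

### C. Proof of Theorem 2

By Hoeffding's inequality, each cell is unbalanced for a given pattern with probability at most $\delta/2$, independently of the other cells. A second application and a union bound show that, with probability tending to one, at most a fraction $\delta$ of the cells is unbalanced for every pattern. We work on this event and that of Lemma S4.

Let $A$ be an observable of one cell. No neuron outside the cell reads it, and its Hebbian fields act only on the core. Hence

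$$(\mathcal L-\mathcal L_0)A=\sum_kq_k\otimes\big(\mathcal D_k^{-\tau_k}-\mathcal D_k^{\tau_k}\big)A .$$

Here $k$ runs over the at most $2n$ Hebbian neurons of the cell, and $\mathcal D_k^\pm$ is the dissipator with jump operator $\sigma_k^\pm$. The expectation of the right side has modulus at most $4\|A\|\sum_k\langle q_k\rangle$. Duhamel's formula gives

$$\big|\langle D_z\rangle_t-\langle e^{t_1\mathcal L_0}D_z\rangle_{t-t_1}\big|\le4\int_{t-t_1}^t\sum_k\langle q_k\rangle_{t'}\,dt' . \tag{S10}$$

Take $t_*:=t_0+t_1\le t\le e^{c_1N}$. By Lemmas S4 and S5, the average of $\langle q_k\rangle_{t'}$ over all Hebbian neurons in cells is at most

$$\tfrac{11}8\eta+\eta+e^{-c_1N}\le3\eta .$$

The cell average of (S10) is thus at most $24nt_1\eta\le\delta$.

Proposition S1 gives the operator inequality $e^{t_1\mathcal L_0}D_z\ge1-14\delta$ in every balanced cell. The cell average of $\langle D_z\rangle_t$ is therefore at least

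$$(1-\delta)(1-14\delta)-2\delta\ge1-17\delta .$$

At most a fraction $7\delta$ of the neurons lies outside the displays. Consequently,

$$\langle M_z^\mu\rangle_t\ge1-17\delta-14\delta=m .$$

Taking $c'=\min\{c_1,\delta/(2L+2)\}$ completes the proof. ∎
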